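# Information and the Choice of Time Points in Pseudo-Observation Regression for Bivariate Survival Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Travis-Lumer, Mandel and Betensky use pseudo-observations to regress a joint survival probability on covariates at several bivariate time points. We ask how much the second failure time can reveal about the regression coefficient, and which time points collect this information. For the logit, complementary log-log and probit links we find the exact maximum of the Fisher information over all baseline distributions, and every distribution that attains it. If the model is valid for all covariate values, then $d$ failure times are worth at most $3d/(d+2)$ single failure times under the logit link and at most $d$ under the complementary log-log link. Under the probit link they are worth exactly one. Time points on an increasing line, as currently recommended, collect none of the gain at the null hypothesis. For smooth distributions under univariate or bivariate censoring, we construct a universal set of $k$ time points at which Dabrowska pseudo-observations lose only $O(k^{-2}\log k)$ of their information against local alternatives. Outside a degenerate case, this order is optimal and every product grid loses at least order $k^{-1}$.

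**keywords:** Censoring; Dabrowska estimator; Discrepancy; Fisher information; Optimal design; Proportional odds.

## 1 Introduction

Pseudo-observations (Andersen et al., 2003) turn a censored outcome into a response for a generalized linear model. Travis-Lumer, Mandel and Betensky (2024), henceforth TMB, extended the method to pairs of failure times. They place a link function directly on the joint survival probability, with one intercept per time point and a common slope. Their main link is the logit, and they suggest the probit and complementary log-log (cloglog) links as alternatives. Proportional hazards versions are developed in Travis-Lumer et al. (2025).

In such a model the slope moves the dependence structure as well as both margins, so the value of the second failure time is not obvious. Nor is it obvious where in the plane to compute the pseudo-observations. TMB recommend equally spaced points on an increasing line, and find in simulations that their number matters little. This could mean that a few points collect nearly all the information, or that the remaining information lies off the line.

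As far as we know, the choice of time points for pseudo-observations has been examined only numerically (see also Furberg et al., 2023; Orsini et al., 2024). Two other lines of work are close to ours. The first concerns when a transformed joint survival function is again a survival function (Balkema and Resnick, 1977; Rachev and Resnick, 1991; Marshall and Olkin, 1997; Morillas, 2005). We borrow from it the radial representation of Archimedean and Archimax distributions (McNeil and Nešlehová, 2009; Charpentier et al., 2014). The second is regression design with correlated errors (Sacks and Ylvisaker, 1966). Ylvisaker (1975) showed that product designs can be suboptimal for random fields. Woźniakowski (1991) connected optimal designs for the Wiener sheet to discrepancy theory, and Ritter et al. (1995) treated related covariances. Those results start from a given, regular weight function.

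In this paper we show that, among all baselines compatible with a link, there is a most informative one in the sense of Blackwell (1953). This gives exact information bounds. For the logit link with an unrestricted covariate range, the extremal model is the one used in TMB's simulations. We then solve the design problem up to constants. Under censoring the optimal weight function is defined only through an integral equation, and the main step is to establish its regularity.

## 2 Methods

### 2.1 The setting

Let $T=(T_1,\ldots,T_d)$ be positive failure times, and let $Z$ be covariates with a finite nonsingular covariance matrix. The censoring vector $C$ is independent of $(T,Z)$. Inequalities and maxima between vectors are coordinatewise. The model is
$$
g\{P(T>t\mid Z)\}=\beta_0(t)+\beta^TZ\qquad\text{for all }t\ge0. \tag{1}
$$
Assuming (1) at all $t$ makes the time points a matter of choice, since every choice then estimates the same $\beta$. We consider the logit link, the probit link $\Phi^{-1}$, and the cloglog link $g(s)=-\log(-\log s)$.

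Write $S_z=g^{-1}(\beta_0+z)$, with margins $S_{z,j}$. We assume that $S_0$ is a survival function with continuous margins. Call $z$ *admissible* if $S_z$ is a survival function, and let $z_+\le\infty$ be the supremum of the admissible values. Model (1) requires $\beta^TZ\le z_+$ almost surely. We call $h=z_+-z$ the *headroom* at $z$.

Let $J(z)$ be the Fisher information about $z$ in one uncensored observation from $S_z$, with $\beta_0$ known. Censoring can only reduce it. At $\beta=0$ the nuisance scores are functions of $T$ alone, so $J(0)\operatorname{Var}(Z)$ is the efficient information about $\beta$ even when $\beta_0$ is unknown.

### 2.2 The information in several failure times

**Table 1.** Sharp bounds on $J(z)$.

| Link | (i) One failure time | (ii) Maximum for two, headroom $h$ | (iii) Maximum for $d$, all $z$ admissible |
|---|---|---|---|
| logit | $1/3$ | $\dfrac{1-e^{-h}}2+\dfrac1{e^h-1}$ | $\dfrac d{d+2}$ |
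| cloglog | $1$ | $1+(1-e^{-h})^{-2}$ | $d$ |
| probit | $1$ | $1+h^{-2}$ | $1$ |

**Theorem 1.**

*(a) Let $d=2$ and $z_+<\infty$. Every $z\le z_+$ is admissible. For $z<z_+$, $J(z)$ lies between columns (i) and (ii) of Table 1. The upper bound is attained if and only if $S_{z_+}$ is countermonotone, that is,*
$$
S_{z_+}(t)=\{S_{z_+,1}(t_1)+S_{z_+,2}(t_2)-1\}_+ .
$$

*(b) Let $d\ge2$ and let every $z$ be admissible. Then $J(z)$ lies between columns (i) and (iii). For the logit and cloglog links, the upper bound is attained if and only if $\Lambda=e^{-\beta_0}$ is additive, $\Lambda(t)=\sum_j\Lambda_j(t_j)$. For the probit link, the failure times must be comonotone: $S_{z,1}(T_1)=\cdots=S_{z,d}(T_d)$ almost surely.*

*(c) In each of these cases, data from any model can be generated from data from a model attaining the upper bound, by a randomization that does not involve $z$.*

The proof is in Web Appendix A. Comonotone failure times attain column (i). An additive $\Lambda$ means independence under the cloglog link and a shared exponential frailty under the logit link. TMB simulate from the latter, with $\Lambda(t)=t_1+3t_2$.

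For the logit link, part (b) limits every method of estimation. Consider the submodel of (1) in which $\beta_0$ is known up to an additive constant. By the convolution theorem, every regular estimator satisfies
$$
\operatorname{avar}\{\sqrt n(\hat\beta-\beta)\}\succeq(1+2/d)\operatorname{Var}(Z)^{-1},
$$
whatever the value of $\beta$, the dependence, or the censoring. At $\beta=0$, one uncensored failure time already gives $3\operatorname{Var}(Z)^{-1}$. A second therefore adds at most 50% to the information, and no number of them triples it.

### 2.3 The information in a set of time points

From now on $d=2$. We compare designs at $\beta=0$, as is usual for local efficiency, and write $S=S_0$. A design $\mathcal T$ is a finite set of time points, fixed as $n\to\infty$.

Let $\dot\phi_t$ be the influence function of the estimator of $S(t)$ from which the pseudo-observations are computed. Let $V$ be the covariance matrix of $(\dot\phi_t)_{t\in\mathcal T}$, and let $\dot S$ have entries $\dot S(t)=1/g'\{S(t)\}$. At $\beta=0$ the covariates are independent of the observed times. The second-order term in the covariance formula of Overgaard et al. (2017) and TMB then vanishes. The best working covariance is $V$, and it gives the slope estimator asymptotic covariance $\{I(\mathcal T)\operatorname{Var}(Z)\}^{-1}$, where
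$$
I(\mathcal T)=\sup_c\,(2c^T\dot S-c^TVc). \tag{2}
$$
This equals $\dot S^TV^{-1}\dot S$ when $V$ is invertible.

Call $\mathcal T$ a *chain* if its points are totally ordered. TMB's selection procedure produces a chain.

**Proposition 1.** *For the logit link, with either the Dabrowska or the Lin–Ying estimator, every chain of $k$ points satisfies*
$$
I(\mathcal T)\le\tfrac13\{1-(k+1)^{-2}\}.
$$

A chain therefore never collects as much information as a single uncensored failure time.

### 2.4 The choice of time points

We now use the Dabrowska estimator, which TMB recommend, with the logit or cloglog link. Time is scaled so that the time points lie in the window $[0,1]^2$. We assume the following.

- **(C1)** $S$ is $C^\infty$ on $[0,1]^2$, and $S$, $-\partial_1S$, $-\partial_2S$ and $f=\partial_1\partial_2S$ are positive there.
- **(C2)** $G(u)=P(C\ge u)$ is positive on $[0,1]^2$, and its restrictions to the closed triangles $\{u_1\le u_2\}$ and $\{u_1\ge u_2\}$ are $C^\infty$.

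Condition (C2) covers a single censoring time, $G(u)=G_0(\max\{u_1,u_2\})$, as well as two independent or dependent censoring times.

Let $I^*$ be the supremum of $I(\mathcal T)$ over all designs in the window, and call $I^*-I(\mathcal T)$ the *loss*. The *frame* consists of the four sides of the window and its main diagonal. The problem is *nondegenerate* if the loss is bounded away from zero over designs contained in the frame.

**Theorem 2.** *Assume (C1) and (C2). Then $I^*<\infty$, and the following hold for $k\ge2$, with constants $c,K>0$ depending only on $S$, $G$ and the link.*

*(a) There are designs $\mathcal T_k$ with at most $k$ points, not depending on $S$, $G$ or the link, whose loss is at most $Kk^{-2}\log k$.*

*(b) Suppose the problem is nondegenerate. Every design with at most $k$ points loses at least $ck^{-2}\log k$. Every product grid with at most $k$ points loses at least $c/k$. Over designs contained in any fixed nowhere dense set, such as a finite union of lines, the loss is bounded away from zero.*

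*(c) Take the logit link and TMB's model $S(t)=(1+a_1t_1+a_2t_2)^{-1}$, with $a_1,a_2>0$. Let the censoring survival function be $G^\gamma$, where $G$ describes univariate or independent censoring. The problem is nondegenerate at $\gamma=0$, and for all but finitely many $\gamma$ in each bounded subset of $[0,\infty)$.*

The proofs of Proposition 1 and Theorem 2 are in Web Appendix B. The designs $\mathcal T_k$ are built there from rescaled copies of the low-discrepancy sets of Davenport (1956).

## 3 Numerical illustration

Table 2 gives exact values for TMB's baseline at $\beta=0$, without censoring and with an unrestricted window. The available information is $1/2$.

**Table 2.** Information collected by several designs.

| Time points | $I(\mathcal T)$ | Efficiency |
|---|---|---|
| Best chain of 5 points | $35/108$ | 64.8% |
| Best chain of 10 points | $40/121$ | 66.1% |
| The two marginal medians, on the axes | $3/8$ | 75.0% |
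| These two and the pair of medians | $7/18$ | 77.8% |
| Both axes, densely | at least $1/(6\pi^2-57)$ | above 90% |

The first two rows are the equality cases of Proposition 1. In the third, the two indicators have variance $1/4$ and covariance $1/12$, and $\dot S=(1/4,1/4)^T$. In the fourth, the cells have probabilities $(1/3,1/6,1/6,1/3)$ and derivatives $(2/9,1/36,1/36,-5/18)$. The last row uses the sum of the two marginal scores. It has information $2/\{3(1+\rho_S)\}$, where $\rho_S=4\pi^2-39$ is Spearman's correlation for this copula (Nelsen, 2006).

Doubling the number of points on a chain changes little, in line with what TMB observed. Yet a third of the information remains uncollected, and two points on the axes do better than any chain.

## 4 Discussion

The three links impose very different assumptions on several failure times. When all covariate values are allowed, the information can grow linearly in $d$ under the cloglog link, saturates under the logit link, and cannot grow under the probit link. In particular, if the linear predictor is unbounded above, a probit model cannot hold at all time points for a pair with a joint density. This does not restrict its use at a single time point.

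Theorem 1 holds for every $\beta$, whereas the design results concern $\beta=0$ and the optimal working covariance. Theorem 2 gives the order of the loss but not its constant. Its benchmark $I^*$ is the most that Dabrowska pseudo-observations can provide, which under censoring need not be the semiparametric bound. Table 2 does not describe TMB's simulations, which have a nonzero slope and heavy censoring, and the gain from leaving the line may be much smaller there. Optimal designs at $\beta\ne0$, and the exact maximum for $d\ge3$ with finite headroom, remain open.

## Web Appendix A

We prove Theorem 1 by generating $T$ in two stages. A scalar $R$ is drawn from a law that depends on $z$ but not on the baseline. Then $T$ is drawn from a law $Q_R$ that does not otherwise depend on $z$.

We use the following standard fact (Le Cam and Yang, 1988). If the model for $R$ is differentiable in quadratic mean with score $s(R)$, then so is the model for $T$, with score $E\{s(R)\mid T\}$. Hence
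$$
J(z)\le E\,s(R)^2, \tag{S1}
$$
with equality if and only if $s(R)$ is almost surely a function of $T$. All the scores below are one-to-one. Equality therefore forces $R$ to be a function of $T$, so that the $Q_r$ are mutually singular for $r$ outside a null set.

For one margin, $g\{S_{0,j}(T_j)\}+z$ has distribution function $g^{-1}$. This is a logistic, Gumbel or normal location model. It gives column (i) of Table 1, and hence the lower bounds.

### A.1 Preliminaries

The next lemma is known (Morillas, 2005), and we include its short proof.

**Lemma 1.** *If $S$ is a $d$-variate survival function with continuous margins, $d\ge2$ and $0\le a<1$, then $\{(S-a)_+/(1-a)\}^{d-1}$ is a survival function.*

*Proof.* Suppose first that $S$ and $\varphi$ are smooth and $\varphi',\ldots,\varphi^{(d)}\ge0$. Summing over partitions $\mathcal P$ of $\{1,\ldots,d\}$,
$$
(-1)^d\partial_1\cdots\partial_d\,\varphi(S)=\sum_{\mathcal P}\varphi^{(|\mathcal P|)}(S)\prod_{B\in\mathcal P}(-1)^{|B|}\partial_BS\ge0 .
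$$
Apply this to mollifications of $S$ and of $\varphi(s)=(s-a)_+^{d-1}$, and pass to the limit in the rectangle inequalities. The margins of the normalized limit are continuous and proper. ∎

### A.2 Finite headroom

Let $d=2$ and $\bar S=S_{z_+}$. This is a survival function, since rectangle inequalities pass to limits. For $z=z_+-h$ we have $S_z=\varphi(\bar S)$, where $\varphi(s)=g^{-1}\{g(s)-h\}$ is convex for each of the three links. Let $R\in[0,1)$ have law
$$
\varphi'(0)\delta_0+(1-r)\varphi''(r)\,dr .
$$
Taylor's formula gives $\varphi(s)=E\{(s-R)_+/(1-R)\}$, and $s=1$ shows that the total mass is one. Thus $S_z$ is the mixture over $R$ of the laws $Q_r$ with survival functions $(\bar S-r)_+/(1-r)$, which exist by Lemma 1. In particular, $z$ is admissible. We now compute the information in $R$.

*Logit.* Put $\alpha=e^{-h}$, so that $\varphi(s)=\alpha s/\{1-(1-\alpha)s\}$. Then $P(R=0)=\alpha$. Given $R>0$, the variable $R_0=(1-R)/(\alpha R)$ has density $2y/(1+y)^3$. The score is $1$ at the atom and $1-\alpha/(1-\alpha)-3/(1+R_0)$ elsewhere. Since $1/(1+R_0)$ is Beta$(1,2)$, the information is $\alpha/(1-\alpha)+(1-\alpha)/2$.

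*Cloglog.* Here $\varphi(s)=s^a$ with $a=e^h$, and $R$ has density $a(a-1)r^{a-2}(1-r)$. The information about $a$ is $a^{-2}+(a-1)^{-2}$. Multiplying by $a^2$ gives $1+(1-e^{-h})^{-2}$.

*Probit.* Here $\varphi'(s)=e^{hx-h^2/2}$ with $x=\Phi^{-1}(s)$. So $\Phi^{-1}(R)$ has density $he^{hx-h^2/2}\{1-\Phi(x)\}$. This exponential family has log-normalizer $h^2/2-\log h$, and information $1+h^{-2}$.

By (S1), column (ii) is an upper bound. This argument is valid with any admissible value in place of $z_+$.

If $\bar S$ is countermonotone, then $Q_r$ is concentrated on $\{\bar S_1(T_1)+\bar S_2(T_2)=1+r\}$. Thus $R$ is a function of $T$, which gives equality and part (c). No larger value of $z$ can be admissible in this model, because column (ii) is strictly decreasing in $h$.

Conversely, suppose equality holds and $\bar S(t)>0$. For $r<\bar S(t)$, the restriction of $Q_r$ to $(0,t]$ is $1/(1-r)$ times that of the law of $\bar S$. Proportional measures are mutually singular only if they vanish. Hence $\bar S(t)=\bar S_1(t_1)+\bar S_2(t_2)-1$ whenever $\bar S(t)>0$. Together with Fréchet's lower bound, this shows that $\bar S$ is countermonotone.

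### A.3 Unrestricted range

*Probit.* Apply Section A.2 to a pair $(T_i,T_j)$ and let $h\to\infty$. The pair has information $1$, as does each margin. Its score therefore equals both marginal scores, $-\Phi^{-1}\{S_{z,i}(T_i)\}$ and $-\Phi^{-1}\{S_{z,j}(T_j)\}$. This is comonotonicity. Every such model is equivalent to the normal location model for one margin.

*Logit and cloglog.* We have $S_z=\psi(e^{-z}\Lambda)$, with $\psi(x)=1/(1+x)$ or $\psi(x)=e^{-x}$. In both cases $e^z(1-S_z)\to\Lambda$ as $z\to\infty$. Apply Lemma 1 to $S_z$ with $a=1-re^{-z}$, and let $z\to\infty$. It follows that $(1-\Lambda/r)_+^{d-1}$ is the survival function of a law $Q_r$, for every $r>0$.

For the cloglog link let $R_0$ be Gamma$(d)$. For the logit link, divide this variable by an independent standard exponential. Direct integration gives $E(1-x/R_0)_+^{d-1}=\psi(x)$, so $S_z$ is the mixture of the $Q_r$ over $R=e^zR_0$. The respective scores are
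$$
R_0-d\qquad\text{and}\qquad 1-\frac{d+1}{1+R_0}.
$$
The first has variance $d$. The second has variance $d/(d+2)$, since $1/(1+R_0)$ is Beta$(1,d)$. This proves column (iii).

If $\Lambda$ is additive, then under $Q_r$ the vector $(\Lambda_j(T_j))_j$ is uniform on the simplex with sum $r$. Hence $R=\Lambda(T)$, which gives equality and part (c).

Conversely, suppose equality holds. Write $\Lambda_j$ and $\Lambda_{ij}$ for $\Lambda$ with the other coordinates set to zero. Fix $t$ with $0<\Lambda_j(t_j)<\infty$ for all $j$. Boole's inequality gives $\Lambda(t)\le\sum_j\Lambda_j(t_j)<\infty$.

For $r>\Lambda(t)$, the distribution function of $Q_r$ on $(0,t]$ is a polynomial in $1/r$ of degree at most $d-1$. These restrictions of $Q_r$ thus lie in a finite-dimensional space. Nonzero mutually singular measures are linearly independent, so $Q_r((0,t])=0$ for almost every $r>\Lambda(t)$.

Let $P_w$ be the gamma mixture of the $Q_r$ that has survival function $e^{-w\Lambda}$. As $w\to0$,
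$$
P_w((0,t])\le P\{\mathrm{Gamma}(d)\le w\Lambda(t)\}=O(w^d).
$$
Now $P_w$ is the law of the coordinatewise minimum of $d-1$ independent draws from $P_{w/(d-1)}$. Suppose that $\Delta_{ij}=\Lambda_i(t_i)+\Lambda_j(t_j)-\Lambda_{ij}(t_i,t_j)>0$. Consider the event that one draw is at most $t$ in coordinates $i$ and $j$, and each other draw is at most $t$ in one assigned remaining coordinate. It has probability of order $w^{d-1}$, a contradiction. Hence all $\Delta_{ij}$ vanish.

Bonferroni's inequality under $P_w$, with $w\to0$, now gives $\Lambda(t)\ge\sum_j\Lambda_j(t_j)$. So $\Lambda$ is additive at $t$, and everywhere by continuity. This completes the proof of Theorem 1. ∎

## Web Appendix B

Section B.1 proves Proposition 1. Section B.2 expresses the loss as the error in approximating an optimal weight function, and Section B.3 shows that this function is piecewise smooth. Sections B.4–B.6 prove the three parts of Theorem 2. The constants $c,K>0$ may change from line to line.

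### B.1 Chains

Both estimators satisfy $E(\dot\phi_t\mid T)=1(T>t)-S(t)$. This is the identity of TMB's Web Appendix A with $T$ as the covariate. So $V$ dominates the covariance matrix of the indicators, and by (2) it suffices to treat uncensored data.

On a chain the indicators are nested. They have the same joint law as $1\{U<S(t)\}$, $t\in\mathcal T$, with $U$ uniform. Also $s(1-s)=\operatorname{Cov}\{1(U<s),1-2U\}$. Thus $I(\mathcal T)$ is the variance of the conditional mean of $1-2U$ on $k+1$ intervals, of lengths $p_0,\ldots,p_k$ say. This equals $(1-\sum p_i^3)/3$, the familiar formula for ordered categories (Whitehead, 1993). It is largest when the $p_i$ are equal. ∎

### B.2 The covariance operator

Put $H=SG$, $\lambda_{10}=-\partial_1S/S$ and $\lambda_{01}=-\partial_2S/S$. Let $M_{10},M_{01},M_{11}$ be the observed single and double failure counting measures, each minus the at-risk indicator times the corresponding hazard. The Dabrowska influence function is (Gill et al., 1995; TMB, Web Appendix A)
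$$
\begin{aligned}
\frac{\dot\phi_t}{S(t)}={}&-\int_0^{t_1}\frac{M_{10}(du_1,0)}{H(u_1,0)}-\int_0^{t_2}\frac{M_{01}(0,du_2)}{H(0,u_2)}\\
&+\int_{(0,t]}\frac{M_{11}(du)-\lambda_{01}(u)M_{10}(du_1,u_2)\,du_2-\lambda_{10}(u)M_{01}(u_1,du_2)\,du_1}{H(u)} .
\end{aligned}
$$
Each $M$ is $1(C\ge u)$ times its uncensored version. By the product rule, the three uncensored integrands are the parts, on the two axes and on the square $(0,1]^2$, of the signed measure $W$ defined by
$$
W([0,t])=1(T>t)/S(t)-1 .
$$
The total variation of $W$ is bounded by a constant. With $e_t(u)=1(u\le t)$, we obtain
$$
\frac{\dot\phi_t}{S(t)}=\xi(e_t),\qquad \xi(m)=\int m(u)\,\frac{1(C\ge u)}{G(u)}\,W(du).
$$

Let $\mu$ be area on the square plus length on the two axes, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$. The span of the $e_t$ is dense, since it contains the indicators of rectangles in the square and of intervals on the axes. An element $m$ has three *components*, $m(u_1,u_2)$, $m(u_1,0)$ and $m(0,u_2)$. We regard each as a function on the square.

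Call a function *piecewise smooth* if, on each region where its arguments have a fixed strict order, it extends to a $C^\infty$ function on the closure. We use two types of operator with piecewise smooth kernels $\kappa$:
$$
\text{(I)}\ \ n\mapsto\int_0^1\kappa(u,y)\,n(u_i,y)\,dy\quad(i=1,2),\qquad\text{(II)}\ \ n\mapsto\iint\kappa(u,x,y)\,n(x,y)\,dx\,dy .
$$

**Lemma 2.** *There is a self-adjoint operator $A$ with $E\,\xi(m)\xi(m')=\langle m,Am'\rangle$ on the span of the $e_t$. Each component of $Am$ is a positive piecewise smooth multiple of the same component of $m$, plus finitely many operators of types I and II applied to components of $m$ or their transposes. Moreover,*
$$
c\|m\|^2\le\langle m,Am\rangle\le K\|m\|^2 .
$$

*Proof.* By the independence of $C$ and $T$,
$$
E\,\xi(m)\xi(m')=\iint m(u)m'(u')\,\frac{G(u\vee u')}{G(u)G(u')}\,\Gamma(du,du'), \tag{S2}
$$
where $\Gamma=E(W\otimes W)$ has distribution function $S(t\vee t')/\{S(t)S(t')\}-1$. For smooth $\chi$,
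$$
\partial_x\partial_y\,\chi(x\vee y)=-\chi'(x)\,\delta(x-y).
$$
So in each coordinate $j$ for which both $u_j$ and $u_j'$ are positive, $\Gamma$ splits into a part carried by $u_j=u_j'$ and a part with a density that is smooth on either side of this set.

The part carried by $u=u'$ gives the multiplier $a=f/(S^2G)$ on the square, and $-\partial_jS/(S^2G)$ on axis $j$. The other parts are of type I if $u$ and $u'$ share a positive coordinate, and of type II otherwise. The kernels are bounded, so $A$ is bounded on every $L^p(\mu)$. We record for later that, since $G$ is continuous, the kernels are continuous in $u$ except where $u_1$ or $u_2$ equals an integration variable.

For the lower bound, let $m=\sum_jc_je_{t^j}$ and $q(x)=\sum_jc_j\{1(x>t^j)/S(t^j)-1\}$. Then $E\{\xi(m)\mid T\}=q(T)$, so $\langle m,Am\rangle\ge E\,q(T)^2$. Checking one term at a time gives, on the square and on the first axis,
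$$
\begin{aligned}
m(u)&=E\big[\{q(T)-q(u_1,T_2)-q(T_1,u_2)+q(u)\}\,1(T>u)\big],\\
m(u_1,0)&=E\big[\{q(T)-q(u_1,T_2)\}\,1(T_1>u_1)\big].
\end{aligned}
$$
The second axis is symmetric. With $U$ uniform on the square and independent of $T$, it follows that
$$
\|m\|^2\le K\,E\{q(T)^2+q(U_1,T_2)^2+q(T_1,U_2)^2+q(U)^2\}.
$$
The function $q$ does not distinguish between values of a coordinate that exceed $1$. Once these are merged, (C1) shows that each of the four arguments has a bounded density with respect to the law of $T$. Hence $\|m\|^2\le K\,E\,q(T)^2$. The bounds extend to $L^2(\mu)$ by density. ∎

The function $\ell=\dot S/S$ equals $1-S$ for the logit link and $-\log S$ for the cloglog link. It is smooth and vanishes at the origin. So $\ell(t)=\langle e_t,b\rangle$, where $b=\partial_1\partial_2\ell$ on the square and $b=\partial_j\ell$ on axis $j$.

Let $\mathcal M_{\mathcal T}$ be the span of $\{e_t:t\in\mathcal T\}$, and put $m^*=A^{-1}b$. By (2), $I(\mathcal T)$ is the maximum of $2\langle m,b\rangle-\langle m,Am\rangle$ over $\mathcal M_{\mathcal T}$. Completing the square gives $I^*=\langle m^*,b\rangle<\infty$ and
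$$
I^*-I(\mathcal T)=\min_{m\in\mathcal M_{\mathcal T}}\langle m-m^*,A(m-m^*)\rangle\asymp\operatorname{dist}(m^*,\mathcal M_{\mathcal T})^2 . \tag{S3}
$$

### B.3 Regularity of the optimal weight function

In the coordinates $x_j=\operatorname{logit}u_j$ the open square becomes the plane. Divide it into unit tiles $E_{ij}=(i,i+1]\times(j,j+1]$. On $E_{ij}$ we have $du\asymp e^{-|i|-|j|}dx$.

**Lemma 3.** *The function $m^*$ is continuous on the open square and smooth up to the diagonal from each side. For some $p>2$, its $x$-derivatives of orders $0$ to $4$ on $E_{ij}$, off the diagonal, are bounded by $Ke^{(|i|+|j|)/p}$. On the interval $(i,i+1]$ of either axis, they are bounded by $Ke^{|i|/p}$.*

*Proof. Step 1: integrability.* We use an interpolation argument in the manner of Meyers (1963). For small $\delta>0$, the operator $1-\delta A$ has norm less than one on $L^2(\mu)$, and it is bounded on $L^4(\mu)$. By the Riesz–Thorin theorem its norm on $L^p(\mu)$ is less than one for some $p>2$. Thus $A$ is invertible on $L^p(\mu)$.

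*Step 2: smoothness parallel to the diagonal.* Let $\sigma_\epsilon$ be the diffeomorphism of $[0,1]$ that adds $\epsilon$ on the logit scale, and put $U_\epsilon n(u)=n(\sigma_\epsilon u_1,\sigma_\epsilon u_2)$. Conjugating an operator of type I or II by $U_\epsilon$ applies $\sigma_\epsilon$ to every argument of its kernel and inserts Jacobians. Since $\sigma_\epsilon$ preserves the order of the arguments, the result is $C^\infty$ in $\epsilon$ in operator norm. The same holds for piecewise smooth multipliers. Consequently
$$
U_\epsilon m^*=(U_\epsilon AU_{-\epsilon})^{-1}U_\epsilon b
$$
is a $C^\infty$ function of $\epsilon$ with values in $L^p(\mu)$.

Let $\mathcal V_0$ be the set of $n\in L^p([0,1]^2)$ for which $\epsilon\mapsto U_\epsilon n$ is $C^\infty$ in $L^p$. It contains the components of $m^*$, and it is preserved by operators of types I and II. The derivative at $\epsilon=0$ is $Dn$, where $D=D_1+D_2$ and $D_j=u_j(1-u_j)\partial_j=\partial/\partial x_j$.

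*Step 3: smoothness in all directions.* Taking weak derivatives within the two open triangles, define
$$
\mathcal V_{N+1}=\{n\in\mathcal V_N:D_1n,\,D_2n\in\mathcal V_N\}.
$$
By induction, each $\mathcal V_N$ is preserved by $D$, by transposition and by piecewise smooth multipliers. On functions of one coordinate, $D_1$ and $D_2$ act as $D$ or as zero. So the axis components of $m^*$ belong to every $\mathcal V_N$.

Suppose that operators of types I and II preserve $\mathcal V_N$, and let $n\in\mathcal V_N$. If $B$ is of type I with $i=1$, then differentiation in $u_2$ gives
$$
D_2Bn=B'n+\kappa'(u)\,n(u_1,u_2).
$$
Here $B'$ is of type I, and the piecewise smooth factor $\kappa'$ comes from the jump of the kernel at $y=u_2$. So $D_2Bn\in\mathcal V_N$, and then $D_1Bn=DBn-D_2Bn\in\mathcal V_N$. The case $i=2$ is symmetric. If $B$ is of type II, then $D_jBn$ is the sum of a term of type II and of terms of type I applied to $n$ and its transpose. In all cases $Bn\in\mathcal V_{N+1}$. In particular the operators preserve $\mathcal V_{N+1}$, so by induction they map $\mathcal V_N$ into $\mathcal V_{N+1}$ for every $N$.

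On the square, the equation $Am^*=b$ reads
$$
m^*=a^{-1}\Big(b-\sum Bn\Big), \tag{S4}
$$
where each $n$ is a component of $m^*$ or its transpose. A further induction shows that $m^*\in\mathcal V_N$ for all $N$. Each $x$-derivative of $m^*$ therefore has $L^p(dx)$ norm at most $Ke^{(|i|+|j|)/p}$ on $E_{ij}$. Sobolev embedding on tiles, half-tiles and unit intervals gives the stated smoothness and bounds.

*Step 4: continuity.* Each term $Bn$ in (S4) is also smooth up to the diagonal from both sides. We now use dominated convergence and the continuity of the kernels recorded in the proof of Lemma 2. Terms of type II are continuous. For almost every $u_i$, a term of type I is continuous in the other coordinate. So the two one-sided limits on the diagonal agree. Since $a$ and $b$ are continuous, so is $m^*$. ∎

### B.4 The upper bound

Davenport (1956) proved the following. For each $N\ge2$ there are points $t^1,\ldots,t^N$ in the unit square such that
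$$
\Delta(u)=N^{-1}\#\{j:t^j<u\}-u_1u_2\qquad\text{satisfies}\qquad\int\Delta^2\le KN^{-2}\log N .
$$

**Lemma 4.** *For every real $v>0$ there is a family of at most $Kv$ rectangles in the unit square with the following property. Suppose $n$ is continuous, and smooth on both closed triangles with derivatives of orders $0$ to $4$ bounded by one. Then $n$ lies within squared $L^2$ distance $Kv^{-2}\log(2+v)$ of the span of their indicators. Here $K$ is absolute.*

*Proof.* For $v<2$ use the empty family. Otherwise let $N=\lfloor v\rfloor$, and suppose first that $n$ is smooth on the whole square. With $w=\partial_1\partial_2n$,
$$
n(u)=n(u_1,0)+n(0,u_2)-n(0,0)+\int_{[0,u]}w .
$$
Approximate the first three terms by step functions on $N$ equal strips in each direction, with error $O(1/N)$. Approximate the last by $N^{-1}\sum_jw(t^j)1(t^j<u)$. By partial integration, the error in this last term is
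$$
w(u)\Delta(u)-\int_0^{u_1}(\Delta\,\partial_1w)(x,u_2)\,dx-\int_0^{u_2}(\Delta\,\partial_2w)(u_1,y)\,dy+\int_{[0,u]}\Delta\,\partial_1\partial_2w .
$$
Its $L^2$ norm is at most $4\|\Delta\|_2$. This settles the smooth case with $3N$ rectangles.

In general, extend $n$ smoothly from the upper triangle to the square with derivatives of orders $0$ to $4$ bounded by $K$ (Stein, 1970, Chapter VI). Approximate the extension as above. The remainder vanishes on the closed upper triangle.

Up to a null set, the lower triangle is a disjoint union of $2^{l-1}$ squares of side $2^{-l}$, for $l\ge1$, each touching the diagonal. After such a square is rescaled to unit size, the remainder and its derivatives of orders up to $4$ are $O(2^{-l})$. Apply the smooth case there with $v_l=2^{-5l/4}v$. The number of rectangles is $O(\sum_l2^lv_l)=O(v)$. The squared error is at most
$$
K\sum_l2^l\,4^{-l}\,4^{-l}\,v_l^{-2}\log(2+v)=Kv^{-2}\log(2+v)\sum_l2^{-l/2}. \qquad∎
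$$

*Proof of Theorem 2(a).* Work in logit coordinates, in which rectangles remain rectangles. On $E_{ij}$ use the family of Lemma 4 with parameter $v(1+|i|+|j|)^{-3}$. Divide the interval $(i,i+1]$ of each axis into $\lfloor v(1+|i|)^{-2}\rfloor$ equal parts, and approximate by zero there if this number is zero.

Let $\mathcal T$ consist of all the corners and endpoints. Then $\mathcal M_{\mathcal T}$ contains the indicators of all these rectangles and intervals, and $|\mathcal T|\le K_0v$ for an absolute constant $K_0$. By Lemmas 3 and 4, the squared error on the square is at most
$$
Kv^{-2}\log(2+v)\sum_{i,j}(1+|i|+|j|)^6\,e^{-(1-2/p)(|i|+|j|)} .
$$
The sum converges because $p>2$. In the same way, the axes contribute $O(v^{-2})$. Take $v=k/K_0$ and apply (S3). The design depends only on $k$. ∎

### B.5 The lower bounds

**Lemma 5.** *If the problem is nondegenerate, then $\partial_1\partial_2m^*\ne0$ at some point off the frame.*

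*Proof.* Otherwise $m^*$ is additive on each triangle. By continuity across the diagonal,
$$
m^*(u)=q_1(u_1)+q_2(u_2)+q_3(\max u)
$$
for continuous functions $q_1,q_2,q_3$ on $(0,1)$. Split $q_3=q_-+q_+$, with $q_-$ supported on $(0,1/2]$ and $q_+$ on $(1/2,1)$. Since $q_+(\max u)=q_+(u_1)+q_+(u_2)-q_+(\min u)$, we can write
$$
m^*(u)=\tilde q_1(u_1)+\tilde q_2(u_2)+q_-(\max u)-q_+(\min u).
$$
On the strip $1/3<u_2<2/3$ the last three terms are bounded, so $\tilde q_1\in L^2$. Likewise $\tilde q_2\in L^2$. The last two terms have disjoint supports, so each of them is also in $L^2$.

Approximating the four functions by step functions uses only rectangles with corners on the frame. The axis components also need only points on the frame. By (S3), the problem is degenerate. ∎

*Proof of Theorem 2(b).* We use the orthogonal function method of Roth (1954). By Lemma 5 there is a closed square $Q$, off the frame, on which $\partial_1\partial_2m^*$ has one sign and is bounded away from zero.

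For a rectangle $\rho\subset Q$, let $\eta_\rho$ be its Haar function, equal to $\pm1$ in a checkerboard pattern on its four quarters. Then $|\langle m^*,\eta_\rho\rangle|\ge c|\rho|^2$. Call $\rho$ *empty* if its interior misses $\mathcal T$. In that case each $e_t$, $t\in\mathcal T$, is constant in one coordinate on the interior of $\rho$, so $\eta_\rho\perp\mathcal M_{\mathcal T}$. For any family of empty rectangles with orthogonal Haar functions, Bessel's inequality and (S3) give
$$
I^*-I(\mathcal T)\ge c\sum_\rho|\rho|^3 . \tag{S5}
$$

For a general design, choose $N$ with $2k\le2^N<4k$. The dyadic subrectangles of $Q$ of area $2^{-N}|Q|$ have orthogonal Haar functions and come in $N+1$ shapes. At least $2^{N-1}$ of each shape are empty. So (S5) gives a loss of at least $cN4^{-N}\ge ck^{-2}\log k$.

For a product grid, one coordinate takes at most $\sqrt k$ values. Cut $Q$ into $2\lceil\sqrt k\rceil$ equal strips according to that coordinate. At least half are empty, and (S5) gives $c/k$.

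Finally, a nowhere dense set misses some fixed rectangle in $Q$. Applying (S5) to that rectangle gives a fixed positive loss. ∎

### B.6 The model of TMB

*Proof of Theorem 2(c).* At $\gamma=0$ there is no censoring in the window. Let $s$ be the score for $T$ after the values of each coordinate that exceed $1$ are merged. Then $\dot S(t)=\operatorname{Cov}\{s,1(T>t)\}$. So $I(\mathcal T)$ is the squared norm of the projection of $s$ on the centred indicators, and $I^*=Es^2$.

The density under $S_z$ is $2a_1a_2e^{-2z}\{1+e^{-z}(a_1t_1+a_2t_2)\}^{-3}$. On the square, therefore, $s=1-3S$ and $\partial_1\partial_2s=-3f<0$. For a rectangle $\rho$ off the frame, the variable $\eta_\rho(T)/f(T)$ is orthogonal to all centred indicators from the frame, but not to $s$. Hence the problem is nondegenerate at $\gamma=0$.

Write $A_\gamma$ and $m^*_\gamma=A_\gamma^{-1}b$ for the quantities belonging to $G^\gamma$. By Lemma 5, $\langle m_0^*,\eta_\rho\rangle\ne0$ for some rectangle $\rho$ off the frame. By (S2), $A_\gamma$ is analytic in $\gamma$ in operator norm, and by Lemma 2 it is invertible for every $\gamma\ge0$. The function $\gamma\mapsto\langle m^*_\gamma,\eta_\rho\rangle$ is thus analytic on a neighbourhood of $[0,\infty)$ and nonzero at $0$. It has finitely many zeros in each bounded subset of $[0,\infty)$. At every other $\gamma$, the problem is nondegenerate by (S3), because $\eta_\rho$ is orthogonal to $e_t$ for all $t$ on the frame. ∎
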